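# Limit Law of the Length-Changeable Incremental Extreme Learning Machine

Claude

*Autonomous unpublished manuscript*

**Abstract** The length-changeable incremental extreme learning machine (LCI-ELM) adds random hidden nodes block by block and rescales the existing network as a whole. On $N$ training samples its training error tends to zero, but many networks fit the same samples. This paper asks which of them LCI-ELM chooses. For Gaussian hidden nodes the answer is exact. With block lengths $t+2,t,t,\ldots$, the network converges almost surely, and its limit has the same law as an ordinary extreme learning machine with $2N-t-2$ nodes. This law is the Bayesian posterior of a Gaussian process with unknown amplitude. We also obtain two-sided bounds for general block lengths, valid at every step. For sigmoid nodes in high dimension, we prove that the resulting formula for the testing error holds asymptotically. Consequently, LCI-ELM avoids the error peak of full retraining, but on noisy samples it can over-fit more than the incremental algorithm without rescaling.

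**Keywords** incremental extreme learning machine, random hidden node, over-fitting, Wishart distribution, posterior sampling

## 1 Introduction

A single-hidden-layer feed-forward network with hidden nodes $g_1,\ldots,g_L$ computes

$$\sum_{j=1}^{L}\beta_jg_j(\boldsymbol x),\qquad \boldsymbol x\in\mathbb R^d.$$

An extreme learning machine (ELM) [1] draws the nodes at random and takes the minimum-norm least-squares solution as its output weights $\beta_j$.

Several algorithms grow such a network gradually. Incremental ELM (I-ELM) [2] adds one node at a time and freezes the old weights. Error minimized ELM (EM-ELM) [3] recomputes all of them. Wu et al. [4] proposed LCI-ELM as a compromise: each step fits a block of new weights together with one common factor for the old ones. They studied its approximation capability and observed that its testing error stays stable where that of EM-ELM rises steeply. The common factor is known as free relaxation in greedy approximation [5], and Griebel and Oswald [6] proved convergence rates for a related randomized scheme. These theorems concern the error being minimized. They do not describe a network trained on finitely many samples at any other input.

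More is known when all weights are fitted at once. Jacot et al. [7] showed that a ridge-trained network with Gaussian nodes is a mixture of Gaussian processes. Dern et al. [8] studied the mean and variance of minimum-norm networks with more general nodes, and high-dimensional error formulas are developed in [9, 10]. It is also known that optimization from a random starting point can sample a Gaussian posterior [11]. The prior amplitude must then be supplied, or estimated by a separate procedure [12]. These analyses rely on closed-form weights, whereas the weights of LCI-ELM come from a random recursion that is nonlinear in the labels.

This paper determines what that recursion produces. Let $\boldsymbol y$ be the label vector and $\boldsymbol K$ the kernel matrix of the nodes. In the two settings considered here, the common factor steers the squared norm of the output weights to about $\boldsymbol y^{\mathrm T}\boldsymbol K^{-1}\boldsymbol y/N$. This is the maximum likelihood estimate of the squared amplitude of a Gaussian process, although the algorithm never forms $\boldsymbol K$. The key observation is that, for Gaussian nodes, a learning step preserves a chi-square law exactly. To our knowledge, this law and its consequences are new.

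Section 2 sets up the problem. Section 3 derives the exact law for Gaussian nodes, and Section 4 treats sigmoid nodes. Section 5 compares LCI-ELM with EM-ELM and I-ELM. Section 6 concludes.

## 2 LCI-ELM Outside the Training Set

Fix inputs $\boldsymbol x_1,\ldots,\boldsymbol x_N$ in a compact set $X\subset\mathbb R^d$ and labels $\boldsymbol y\in\mathbb R^N\setminus\{\boldsymbol 0\}$. The nodes $g_1,g_2,\ldots$ are independent copies of a random function $g$. We write $\boldsymbol g=(g(\boldsymbol x_1),\ldots,g(\boldsymbol x_N))^{\mathrm T}$, and similarly for other functions.

The Euclidean norm is $|\cdot|$. Operator norms and the norm of $L^2(\mu)$ are written $\|\cdot\|$, where $\mu$ is the distribution of testing inputs. The testing error of a network $f_n$ is $\|f_n-f\|^2$, with $f\in L^2(\mu)$ the target. The labels need not equal the values of $f$.

A *schedule* is a deterministic sequence of positive block lengths $t_n$. Put $S_n=t_1+\cdots+t_n$. Starting from $f_0=0$, LCI-ELM sets

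$$f_{n+1}=w_0f_n+\sum_{j=1}^{t_{n+1}}w_jg_{S_n+j},\qquad (w_0,\ldots,w_{t_{n+1}})^{\mathrm T}=[\boldsymbol f_n,\boldsymbol g_{S_n+1},\ldots,\boldsymbol g_{S_{n+1}}]^+\boldsymbol y. \tag{1}$$

Thus $\boldsymbol f_{n+1}$ is the orthogonal projection of $\boldsymbol y$ onto the span of these columns, and $\boldsymbol e_n=\boldsymbol y-\boldsymbol f_n$ is orthogonal to $\boldsymbol f_n$. The schedule used in [4] is

$$t_n=\lfloor ke^{-\lambda(n-1)}\rfloor+1, \tag{2}$$

with $k$ a positive integer and $\lambda>0$. I-ELM instead uses $t_n=1$, $w_0=1$ and $w_1=\boldsymbol e_n\cdot\boldsymbol g_{n+1}/|\boldsymbol g_{n+1}|^2$.

**Definition 1.** *The kernel matrix is $\boldsymbol K=\mathbb E[\boldsymbol g\boldsymbol g^{\mathrm T}]$, and it is assumed to be invertible. For $\boldsymbol v\in\mathbb R^N$, put*

$$q(\boldsymbol v)=\boldsymbol v^{\mathrm T}\boldsymbol K^{-1}\boldsymbol v,\qquad (\mathcal I\boldsymbol v)(\boldsymbol x)=\mathbb E[g(\boldsymbol x)\boldsymbol g^{\mathrm T}]\boldsymbol K^{-1}\boldsymbol v.$$

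*The function $\mathcal I\boldsymbol v$ is the kernel interpolant of $\boldsymbol v$. The remainder of a node is $r=g-\mathcal I\boldsymbol g$, and $V=\mathbb E\|r\|^2$.*

The remainder vanishes on the training inputs and satisfies

$$\mathbb E[r(\boldsymbol x)\boldsymbol g]=\boldsymbol 0. \tag{3}$$

If $\boldsymbol\beta^{(n)}$ denotes the output weights after $n$ steps, then

$$f_n=\mathcal I\boldsymbol f_n+R_n,\qquad R_n=\sum_{j\le S_n}\beta_j^{(n)}r_j. \tag{4}$$

Training cannot see $R_n$. We control it through

$$B_n=|\boldsymbol\beta^{(n)}|,\qquad \rho_n=q(\boldsymbol f_n)/B_n^2.$$

For both kinds of nodes below, $\boldsymbol y\cdot\boldsymbol g\ne0$ almost surely. Since $|\boldsymbol f_n|$ is non-decreasing under (1), $\rho_n$ is then well defined and positive for $n\ge1$.

The training error is handled by the usual argument for randomized projections [13].

**Lemma 1.** *Let $\theta>0$ be the least eigenvalue of $\mathbb E[\boldsymbol g\boldsymbol g^{\mathrm T}/|\boldsymbol g|^2]$. Both LCI-ELM and I-ELM satisfy $\mathbb E|\boldsymbol e_n|^2\le(1-\theta)^n|\boldsymbol y|^2$.*

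*Proof.* If $g$ is the first node of the next block, the step lowers $|\boldsymbol e_n|^2$ by at least $(\boldsymbol e_n\cdot\boldsymbol g)^2/|\boldsymbol g|^2$. The conditional mean of this quantity is at least $\theta|\boldsymbol e_n|^2$. □

## 3 Exact Law of LCI-ELM with Gaussian Nodes

We begin with two definitions.

**Definition 2.** *The nodes are Gaussian if $g$ is a centered Gaussian process on $X$ with continuous paths.*

This is the node model of [7]. It allows any input dimension and places no restriction on the conditioning of $\boldsymbol K$.

**Definition 3.** *The degrees of a schedule are*

$$\nu_1=N-t_1+1,\qquad \nu_n=N-t_n-1\quad(n\ge2).$$

*The schedule is admissible if all degrees are positive. It is balanced if it equals $t+2,t,t,\ldots$ with $1\le t\le N-2$, so that all degrees equal $N-t-1$.*

Write $\xi\preceq\xi'$ if $\Pr(\xi>s)\le\Pr(\xi'>s)$ for all $s$. Let $\mathcal W_t(m)$ be the Wishart law of $\boldsymbol Y^{\mathrm T}\boldsymbol Y$, where $\boldsymbol Y$ is an $m\times t$ matrix of independent standard normal variables. The following facts are classical.

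**Lemma 2** [14, Chapters 2 and 3]**.** *Let $t\le m$ and $\boldsymbol W=\boldsymbol Y^{\mathrm T}\boldsymbol Y$.*

1) *The matrix $\boldsymbol H=\boldsymbol Y\boldsymbol W^{-1/2}$ has orthonormal columns and is independent of $\boldsymbol W$.*

2) *For a fixed unit vector $\boldsymbol v$, $1/(\boldsymbol v^{\mathrm T}\boldsymbol W^{-1}\boldsymbol v)\sim\chi^2_{m-t+1}$.*

3) *If $t<m$, and $\boldsymbol W$, $\boldsymbol z\sim\mathcal N(\boldsymbol 0,\boldsymbol I_t)$ and $\rho\sim\chi^2_{m-t}$ are independent, then*

$$\boldsymbol M(\rho)=\begin{pmatrix}\rho+|\boldsymbol z|^2&\boldsymbol z^{\mathrm T}\boldsymbol W^{1/2}\\ \boldsymbol W^{1/2}\boldsymbol z&\boldsymbol W\end{pmatrix} \tag{5}$$

*has law $\mathcal W_{t+1}(m)$.*

**Lemma 3.** *Let $1\le t\le N-2$, and let $\boldsymbol W\sim\mathcal W_t(N-1)$ and $\boldsymbol z\sim\mathcal N(\boldsymbol 0,\boldsymbol I_t)$ be independent. For a fixed unit vector $\boldsymbol v\in\mathbb R^{t+1}$, use (5) to define*

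$$\Psi(\rho)=1/(\boldsymbol v^{\mathrm T}\boldsymbol M(\rho)^{-1}\boldsymbol v),\qquad\rho>0.$$

*Suppose $0<\nu'\le N-t-1\le\nu''$. If $\rho$ is independent of $(\boldsymbol W,\boldsymbol z)$ and $\chi^2_{\nu'}\preceq\rho\preceq\chi^2_{\nu''}$, then $\chi^2_{\nu'}\preceq\Psi(\rho)\preceq\chi^2_{\nu''}$.*

*Proof.* Put $\nu=N-t-1$. Take $\xi\sim\chi^2_\nu$ and $\xi'\sim\chi^2_{\nu'}$, independent of $(\boldsymbol W,\boldsymbol z)$. By parts 3) and 2) of Lemma 2, $\Psi(\xi)\sim\chi^2_\nu$. Hence, for each $s>0$, the events

$$A_+=\{\xi\le s<\Psi(\xi)\},\qquad A_-=\{\Psi(\xi)\le s<\xi\}$$

have equal probability.

The density of $\xi'$ relative to $\xi$ is a multiple of $x^{(\nu'-\nu)/2}$. Call this non-increasing function $\psi$. Then

$$\Pr(\Psi(\xi')>s)-\Pr(\xi'>s)=\mathbb E[\psi(\xi)(1_{A_+}-1_{A_-})]\ge\psi(s)(\Pr A_+-\Pr A_-)=0.$$

The matrix $\boldsymbol M(\rho)$ increases with $\rho$ in the positive semidefinite order, so $\Psi$ is non-decreasing. Therefore $\xi'\preceq\Psi(\xi')\preceq\Psi(\rho)$. For $\nu''$ the density ratio is non-decreasing, and all the inequalities reverse. □

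We can now describe the network after any number of steps.

**Theorem 1.** *Consider Gaussian nodes and an admissible schedule. Conditionally on $\boldsymbol f_1,\ldots,\boldsymbol f_n$,*

$$\chi^2_{\min_{i\le n}\nu_i}\preceq\rho_n\preceq\chi^2_{\max_{i\le n}\nu_i}. \tag{6}$$

*In particular, for a balanced schedule, $\rho_n\sim\chi^2_{N-t-1}$ for every $n$, independently of $\boldsymbol f_1,\ldots,\boldsymbol f_n$. For every admissible schedule,*

$$f_n\overset{d}{=}\mathcal I\boldsymbol f_n+\sqrt{q(\boldsymbol f_n)/\rho_n}\;r, \tag{7}$$

*where $r$ is the remainder of an independent node.*

*Proof.* Put $\boldsymbol u_n=\boldsymbol K^{-1/2}\boldsymbol f_n$, so that $\rho_n=|\boldsymbol u_n|^2/B_n^2$. Multiplying the training vectors of a block by $\boldsymbol K^{-1/2}$ gives a standard normal matrix $\boldsymbol Z$. We construct random matrices $\boldsymbol H_1,\boldsymbol H_2,\ldots$ such that $\boldsymbol H_1,\ldots,\boldsymbol H_n$ determine $\boldsymbol f_1,\ldots,\boldsymbol f_n$. We prove (6) conditionally on these matrices, which suffices.

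For the first block, write $\boldsymbol Z=\boldsymbol H_1\boldsymbol W^{1/2}$ as in Lemma 2. The projection $\boldsymbol f_1$ depends only on the range of $\boldsymbol K^{1/2}\boldsymbol H_1$. Thus $\boldsymbol u_1=|\boldsymbol u_1|\boldsymbol H_1\boldsymbol v$ for a unit vector $\boldsymbol v$ determined by $\boldsymbol H_1$. Since $\boldsymbol W^{1/2}\boldsymbol\beta^{(1)}=|\boldsymbol u_1|\boldsymbol v$, we get $\rho_1=1/(\boldsymbol v^{\mathrm T}\boldsymbol W^{-1}\boldsymbol v)$. Its conditional law is $\chi^2_{\nu_1}$.

For step $n+1$, put $t=t_{n+1}$ and $\boldsymbol u=\boldsymbol u_n/|\boldsymbol u_n|$. Split the new block along $\boldsymbol u$, and apply Lemma 2 in the $(N-1)$-dimensional space $\boldsymbol u^\perp$:

$$\boldsymbol Z=\boldsymbol u\boldsymbol z^{\mathrm T}+\boldsymbol H_{n+1}\boldsymbol W^{1/2}. \tag{8}$$

Given all earlier nodes, $\boldsymbol z\sim\mathcal N(\boldsymbol 0,\boldsymbol I_t)$, $\boldsymbol W\sim\mathcal W_t(N-1)$ and $\boldsymbol H_{n+1}$ are independent. The law of $\boldsymbol H_{n+1}$ depends on the past only through $\boldsymbol u$, which is determined by $\boldsymbol H_1,\ldots,\boldsymbol H_n$. Adding $\boldsymbol H_{n+1}$ to these conditioning variables therefore leaves the conditional law of $\rho_n$ unchanged. Under this conditioning, $(\boldsymbol W,\boldsymbol z)$ keeps its law and is independent of $\rho_n$.

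By (8),

$$[\boldsymbol u_n/B_n,\boldsymbol Z]=[\boldsymbol u,\boldsymbol H_{n+1}]\boldsymbol T,\qquad \boldsymbol T=\begin{pmatrix}\sqrt{\rho_n}&\boldsymbol z^{\mathrm T}\\ \boldsymbol 0&\boldsymbol W^{1/2}\end{pmatrix},\qquad \boldsymbol T\boldsymbol T^{\mathrm T}=\boldsymbol M(\rho_n).$$

The projection $\boldsymbol f_{n+1}$ depends only on the range of $\boldsymbol K^{1/2}[\boldsymbol u,\boldsymbol H_{n+1}]$. Hence $\boldsymbol u_{n+1}=|\boldsymbol u_{n+1}|[\boldsymbol u,\boldsymbol H_{n+1}]\boldsymbol v$, where the unit vector $\boldsymbol v$ is determined by $\boldsymbol H_1,\ldots,\boldsymbol H_{n+1}$. Update (1) now reads

$$\boldsymbol T(w_0B_n,w_1,\ldots,w_t)^{\mathrm T}=|\boldsymbol u_{n+1}|\boldsymbol v.$$

The vector $(w_0B_n,w_1,\ldots,w_t)$ has norm $B_{n+1}$, because all old weights are multiplied by $w_0$. Thus

$$\rho_{n+1}=|\boldsymbol T^{-1}\boldsymbol v|^{-2}=\Psi(\rho_n).$$

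Lemma 3, with the least and greatest of $\nu_1,\ldots,\nu_{n+1}$, completes the induction.

Finally, we use the conditioning argument of [7]. By (3) and Gaussianity, the remainders are independent of all the training vectors $\boldsymbol g_j$. These vectors determine the weights. Given them, $R_n$ has the law of $B_nr$, and (4) gives (7). □

**Theorem 2.** *Consider Gaussian nodes and an admissible schedule with least and greatest degrees $\nu_-$ and $\nu_+$. Almost surely, $f_n$ converges uniformly on $X$ to a function $f_\infty$. Its law is*

$$f_\infty\overset d=\mathcal I\boldsymbol y+\sqrt{q(\boldsymbol y)/\rho}\;r,\qquad \chi^2_{\nu_-}\preceq\rho\preceq\chi^2_{\nu_+}, \tag{9}$$

*with $\rho$ and $r$ independent. For the balanced schedule $t+2,t,t,\ldots$, this law coincides with each of the following:*

1) *the law of the ordinary ELM with $2N-t-2$ hidden nodes;*

2) *the posterior law of $sg$ given $s\boldsymbol g=\boldsymbol y$, when the amplitude $s>0$ has the improper prior $s^t\,\mathrm ds$.*

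*Proof.* Put $\boldsymbol\Delta_n=\boldsymbol u_{n+1}-\boldsymbol u_n$. Lemma 1 gives $\sum_n\mathbb E|\boldsymbol\Delta_n|<\infty$. At step $n+1\ge2$, let $\boldsymbol w'=(w_1,\ldots,w_{t_{n+1}})^{\mathrm T}$. From (8),

$$\boldsymbol w'=\boldsymbol W^{-1/2}\boldsymbol H_{n+1}^{\mathrm T}\boldsymbol\Delta_n,\qquad (w_0-1)|\boldsymbol u_n|=\boldsymbol u\cdot\boldsymbol\Delta_n-\boldsymbol z\cdot\boldsymbol w'.$$

Condition on $\boldsymbol H_1,\ldots,\boldsymbol H_{n+1}$ and apply Lemma 2. Since $N-t_{n+1}\ge2$ and $\mathbb E(\chi_2^2)^{-1/2}<2$, we obtain $\mathbb E|\boldsymbol w'|\le2\mathbb E|\boldsymbol\Delta_n|$. Also $\mathbb E|\boldsymbol z\cdot\boldsymbol w'|\le\mathbb E|\boldsymbol w'|$, because $\boldsymbol z$ is independent of $\boldsymbol w'$.

As $|\boldsymbol u_n|^2\to q(\boldsymbol y)>0$, both $|\boldsymbol w'|$ and $|w_0-1|$ are almost surely summable over the steps. So is $\sup_X|\sum_jw_jr_{S_n+j}|$, since the remainders are independent of the weights and $\mathbb E\sup_X|r|<\infty$.

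A recursion $a_{n+1}=c_na_n+b_n$ in a Banach space converges if $\sum_n(|c_n-1|+\|b_n\|)<\infty$. Apply this to

$$R_{n+1}=w_0R_n+\sum_jw_jr_{S_n+j},\qquad B_{n+1}^2=w_0^2B_n^2+|\boldsymbol w'|^2.$$

It follows that $f_n$ converges uniformly and that $1/\rho_n$ converges. Letting $n\to\infty$ in (6) and (7) proves (9).

For a balanced schedule, $\rho\sim\chi^2_{N-t-1}$. An ordinary ELM with $L\ge N$ nodes and training matrix $\boldsymbol G=[\boldsymbol g_1,\ldots,\boldsymbol g_L]$ interpolates $\boldsymbol y$. By Lemma 2, its weights satisfy

$$|\boldsymbol\beta|^2=\boldsymbol y^{\mathrm T}(\boldsymbol G\boldsymbol G^{\mathrm T})^{-1}\boldsymbol y\overset d=q(\boldsymbol y)/\chi^2_{L-N+1}.$$

The argument for (7) applies to it as well. Taking $L=2N-t-2$ proves 1).

In the Bayesian model, the posterior density of $s$ is proportional to $s^{t-N}\exp(-q(\boldsymbol y)/(2s^2))$. A change of variable gives $q(\boldsymbol y)/s^2\sim\chi^2_{N-t-1}$. Given $s$ and the data, the function has the law of $\mathcal I\boldsymbol y+sr$. This proves 2). □

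For a balanced schedule, the limit is therefore a Student-$t$ process [15] with $N-t-1$ degrees of freedom. If $N>t+3$, its expected testing error is exactly

$$\mathbb E\|f_\infty-f\|^2=\|\mathcal I\boldsymbol y-f\|^2+\frac{V\,\boldsymbol y^{\mathrm T}\boldsymbol K^{-1}\boldsymbol y}{N-t-3}. \tag{10}$$

## 4 LCI-ELM with Sigmoid Nodes

The remainder of a sigmoid node is in general not independent of its training vector, and the Wishart argument is unavailable. This section obtains the counterpart of (10) from (3) and the relation $\boldsymbol e_n\perp\boldsymbol f_n$.

### 4.1 Estimates for One Learning Step

Let $g(\boldsymbol x)=1/(1+e^{-\boldsymbol a\cdot\boldsymbol x})$, with the bias represented by a constant input coordinate. The entries of $\boldsymbol a$ are independent and are either all standard normal or all uniform on $[-1,1]$. The function $\boldsymbol y\cdot\boldsymbol g$ is analytic in $\boldsymbol a$ and has positive mean square, so it is almost surely non-zero.

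**Definition 4.** *A learning problem is $C_0$-regular if*

$$\|[\boldsymbol x_1,\ldots,\boldsymbol x_N]\|\le C_0,\quad \Big\|\int\boldsymbol x\boldsymbol x^{\mathrm T}\mathrm d\mu\Big\|\le\frac{C_0}N,\quad \|\boldsymbol K^{-1}\|\le C_0,\quad|\boldsymbol y|^2\le C_0N,\quad\|f\|\le C_0.$$

These conditions describe high-dimensional inputs. For example, take normal weights, bounded labels and target, and $N=O(d)$. Draw training and testing inputs as $d^{-1/2}(\pm1,\ldots,\pm1,1)$ with independent fair signs. The problem is then regular with probability tending to one as $d\to\infty$.

Indeed, the first condition is the standard norm bound for sign matrices, and the second moment matrix is $\boldsymbol I_d/d$. For the third condition, choose a non-zero normalized Hermite coefficient $c_j$ of the sigmoid with $j\ge3$. Then $\boldsymbol K$ dominates $c_j^2[(\boldsymbol x_i\cdot\boldsymbol x_l)^j]_{i,l}$. This matrix is within $o(1)$ of $c_j^2\boldsymbol I_N$, since distinct inputs have inner products $O(\sqrt{\ln d/d})$. Appending a testing input shows in the same way that $V$ is bounded away from zero.

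Fix $C_0$, an exponent $A\ge2$, and a schedule with $t_n=1$ for $n>n_0\ge1$. Schedule (2) is of this kind. Positive constants $C,c$ depend only on these choices, and $N$ is sufficiently large. Put

$$\ell=\ln N,\qquad\delta=\ell/\sqrt N.$$

Call a quantity *negligible* if it is at most $e^{-c\ell^2}$. For an $L$-Lipschitz real function $\psi$ of $\boldsymbol a$, we use [16]

$$\operatorname{Var}\psi\le L^2,\qquad\Pr(|\psi-\mathbb E\psi|>sL)\le2e^{-s^2/2}. \tag{11}$$

The uniform case follows from the normal case by a 1-Lipschitz change of variables.

We track three Hilbert-space-valued functions of a node:

$$h^{(1)}=\boldsymbol K^{-1/2}\boldsymbol g/\sqrt N,\qquad h^{(2)}=r,\qquad h^{(3)}=\langle r,\mathcal I\boldsymbol y-f\rangle.$$

The letter $h$ denotes any one of them, with its natural norm, and $\kappa=\mathbb E\|h\|^2$.

**Lemma 4.** *For a regular problem, $\|\mathcal I\|\le CN^{-1/2}$ and $\|h\|\le C$. The three values of $\kappa$ are $1$, $V$ and $O(1/N)$. For each fixed $U$ with $\|U\|\le C$, outside an event of negligible probability,*

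$$|\langle U,h\rangle|\le C\delta,\qquad \big|\|h\|^2-\kappa\big|\le C\delta. \tag{12}$$

*Proof.* As functions of $\boldsymbol a$, the vector $\boldsymbol g$ is $C$-Lipschitz and $g\in L^2(\mu)$ is $CN^{-1/2}$-Lipschitz. By symmetry, $\mathbb Eg(\boldsymbol x)=1/2$. Hence $\boldsymbol K=\boldsymbol 1\boldsymbol 1^{\mathrm T}/4+\boldsymbol\Sigma$ with $\|\boldsymbol\Sigma\|\le C$, and

$$|\boldsymbol K^{-1}\boldsymbol 1|=\frac4N|\boldsymbol 1-\boldsymbol K^{-1}\boldsymbol\Sigma\boldsymbol 1|\le CN^{-1/2}.$$

For unit vectors $\boldsymbol v\in\mathbb R^N$ and $\phi\in L^2(\mu)$,

$$\langle\mathcal I\boldsymbol v,\phi\rangle=\tfrac14\langle1,\phi\rangle\,\boldsymbol 1^{\mathrm T}\boldsymbol K^{-1}\boldsymbol v+\operatorname{Cov}(\langle g,\phi\rangle,\boldsymbol g^{\mathrm T}\boldsymbol K^{-1}\boldsymbol v)=O(N^{-1/2})$$

by (11). This bounds $\mathcal I$. Since $0<g<1$, each $h$ is bounded by $C$, and each is $CN^{-1/2}$-Lipschitz.

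By (3),

$$\tfrac N2\langle\mathbb Er,\phi\rangle=-\operatorname{Cov}(\langle r,\phi\rangle,\boldsymbol 1\cdot\boldsymbol g)=O(1).$$

Also $|\mathbb Eh^{(1)}|^2=q(\boldsymbol 1)/(4N)\le C/N$. Thus $\|\mathbb Eh\|\le CN^{-1/2}$ in all three cases. The first two values of $\kappa$ follow from the definitions and the third from (11). Applying (11) to $\langle U,h\rangle$ and $\|h\|$ gives (12). □

For each choice of $h$, let $h_j$ be its value at the $j$-th node, and define

$$U_n=\frac1{B_n}\sum_{j\le S_n}\beta_j^{(n)}h_j,\qquad Z_n=\|U_n\|^2-\kappa.$$

The three values of $Z_n$ measure, respectively, $\rho_n/N-1$, $\|R_n\|^2/B_n^2-V$, and the cross term in the testing error. Let $\mathbb E_n$ denote expectation given the first $n$ blocks, and put

$$\eta_n=\delta\min\{\delta,\ |\boldsymbol e_n|/(\sqrt NB_n)\}.$$

**Lemma 5.** *Suppose $n\ge n_0$ and $|Z_n|\le1/2$ for all three choices of $h$. For each choice there are variables $\tau_n\in[0,1]$ and $\xi_n$, determined by the first $n+1$ blocks, such that*

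$$|\xi_n|\le C\delta\sqrt{\tau_n},\qquad|\mathbb E_n\xi_n|\le C\delta(\mathbb E_n\tau_n+\eta_n), \tag{13}$$

*and, outside an event of negligible conditional probability,*

$$|Z_{n+1}-(1-\tau_n)Z_n-2\xi_n|\le C\delta\tau_n. \tag{14}$$

*Proof.* Let $g$ be the new node and $\boldsymbol Q$ the orthogonal projection onto $\boldsymbol f_n^\perp$. Then $D=\mathbb E_n|\boldsymbol Q\boldsymbol g|^2\ge(N-1)/C_0$. Let $\Omega$ be the event on which $\big||\boldsymbol Q\boldsymbol g|^2/D-1\big|\le C\delta$ and (12) holds with $U=U_n$ for all three choices of $h$. Its complement has negligible conditional probability, by (11) and Lemma 4.

On $\Omega$, the least-squares weights are

$$w_1=\frac{\boldsymbol e_n\cdot\boldsymbol g}{|\boldsymbol Q\boldsymbol g|^2},\qquad w_0=1-w_1\frac{\boldsymbol f_n\cdot\boldsymbol g}{|\boldsymbol f_n|^2}.$$

Put $p=w_1/B_n$. The hypothesis for $h^{(1)}$ gives $NB_n^2\le2q(\boldsymbol f_n)\le2C_0|\boldsymbol f_n|^2$. Together with $|\boldsymbol g|\le\sqrt N$, this yields

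$$|w_0-1|\le C|p|. \tag{15}$$

On $\Omega$, define

$$\tau_n=\frac{p^2}{w_0^2+p^2},\qquad\gamma=\frac{w_0p}{w_0^2+p^2},\qquad\xi_n=\gamma\langle U_n,h\rangle,$$

and set $\tau_n=\xi_n=0$ elsewhere. Squaring the norm of

$$U_{n+1}=\frac{w_0U_n+ph}{\sqrt{w_0^2+p^2}}$$

gives (14). The first part of (13) follows from $\gamma^2\le\tau_n$.

It remains to bound the conditional mean. By (15),

$$\tau_n\ge c\min\{p^2,1\},\qquad|\gamma-p|\le Cp^2\qquad\text{on }\Omega. \tag{16}$$

For the second inequality, use $\gamma-p=p(w_0-w_0^2-p^2)/(w_0^2+p^2)$ when $|p|$ is below a small constant, and $|\gamma|\le1/2$ otherwise.

Put $\bar p=\boldsymbol e_n\cdot\boldsymbol g/(DB_n)$ and $\omega^2=\mathbb E_n\bar p^2$. On $\Omega$ we have $p=(1+O(\delta))\bar p$. The mean of $\bar p$ is at most $\omega$ in absolute value. Its Lipschitz constant is at most $C\omega$, since $|\boldsymbol e_n|^2\le C_0\boldsymbol e_n^{\mathrm T}\boldsymbol K\boldsymbol e_n$. Hence (11) gives $\mathbb E_n\bar p^4\le C\omega^4$. By the Paley–Zygmund inequality, $|\bar p|\ge\omega/2$ with conditional probability at least $c$. Therefore

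$$\mathbb E_n\tau_n\ge c\min\{\omega^2,1\}. \tag{17}$$

If $\omega\ge1$, this and $|\xi_n|\le C\delta$ prove (13).

For $\omega<1$, we use the exact cancellation

$$\mathbb E_n[\bar p\,\langle U_n,h\rangle]=0.$$

For $h^{(2)}$ and $h^{(3)}$ it follows from (3). For $h^{(1)}$ it follows from

$$\mathbb E_n[(\boldsymbol e_n\cdot\boldsymbol g)\,\boldsymbol g^{\mathrm T}\boldsymbol K^{-1}\boldsymbol f_n]=\boldsymbol e_n\cdot\boldsymbol f_n=0.$$

By (16), $|\gamma-\bar p|\le C(\bar p^2+\delta|\bar p|)$ on $\Omega$. Using the Cauchy–Schwarz inequality on $\Omega^c$, we get

$$|\mathbb E_n\xi_n|\le C\delta(\omega^2+\delta\omega)+C\omega(\mathbb E_n1_{\Omega^c})^{1/2}\le C\delta(\omega^2+\delta\omega).$$

Finally, $\|\boldsymbol K\|\le N$ implies $\omega\le C|\boldsymbol e_n|/(\sqrt NB_n)$. Thus $\delta\omega\le\omega^2+\delta\min\{\delta,\omega\}\le\omega^2+C\eta_n$, and (17) finishes the proof. □

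### 4.2 Testing Error

**Theorem 3.** *Consider a regular problem with sigmoid nodes. Outside an event of negligible probability, LCI-ELM satisfies*

$$|\rho_n/N-1|\le N^{-1/3}\qquad\text{for all }1\le n\le N^A, \tag{18}$$

*and, for all $N\ln^2N\le n\le N^A$,*

$$\|f_n-f\|^2=\|\mathcal I\boldsymbol y-f\|^2+V\,\frac{\boldsymbol y^{\mathrm T}\boldsymbol K^{-1}\boldsymbol y}{N}+O(N^{-1/6}). \tag{19}$$

*With the same probability bound and range of $n$, I-ELM satisfies*

$$\|f_n-f\|^2=\|\mathcal I\boldsymbol y-f\|^2+V\,\frac{|\boldsymbol y|^2}{\operatorname{tr}\boldsymbol K}+O(N^{-1/6}). \tag{20}$$

*Proof.* We discard polynomially many events of negligible probability during the proof. Put $\varepsilon=N^{-1/3}$, and let $T$ be the first $n$ at which one of the three values $|Z_n|$ exceeds $\varepsilon$.

*Initial and late steps.* By (12), the Gram matrix of $h_1,\ldots,h_{S_{n_0}}$ is within $C\delta$ of $\kappa$ times the identity. Hence $|Z_n|\le C\delta$ for $n\le n_0$, and $T>n_0$.

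In Lemma 1 we have $\theta\ge1/(C_0N)$. By Markov's inequality and the monotonicity of $|\boldsymbol e_n|$, the ratio $|\boldsymbol e_n|/|\boldsymbol y|$ is negligible for all $n\ge N\ell^2$. Since $|\boldsymbol f_n|\le\sqrt{NS_n}B_n$, so is $\eta_n$ for $N\ell^2\le n\le N^A$. For earlier steps we use $\eta_n\le\delta^2$. Thus

$$\sum_{n_0\le n\le N^A}\eta_n\le2\ell^4. \tag{21}$$

*Accumulated fluctuations.* We use an exponential supermartingale of the self-normalized type [17]. For $n\ge T$, redefine $\tau_n=\xi_n=\eta_n=0$. By (13), we can choose $\alpha=c/\delta$ so that

$$|\alpha\xi_n|\le\tfrac12\sqrt{\tau_n},\qquad\alpha|\mathbb E_n\xi_n|\le\tfrac14(\mathbb E_n\tau_n+\eta_n).$$

The inequalities $e^{x-x^2}\le1+x$ for $|x|\le1/2$ and $e^{-\tau}\le1-\tau/2$ for $0\le\tau\le1$ give

$$e^{\pm\alpha\xi_n-2\tau_n}\le(1\pm\alpha\xi_n)(1-\tau_n/2)\le1\pm\alpha\xi_n-\tau_n/4.$$

Consequently, $\mathbb E_n\exp(\pm\alpha\xi_n-2\tau_n-\eta_n)\le1$. Apply Markov's inequality at level $e^{\ell^2}$ to the product over an integer interval $J\subset[n_0,N^A]$. A union bound and (21) show that, for all such $J$,

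$$\Big|\sum_{n\in J}\xi_n\Big|\le C\delta\Big(\sum_{n\in J}\tau_n+\ell^4\Big). \tag{22}$$

*Bounding $Z_n$.* Suppose $T\le N^A$ and $Z_T>\varepsilon$; the negative case is symmetric. Let $j$ be the last index in $[n_0,T)$ with $Z_j\le\varepsilon/3$. By Lemma 5, $Z_{j+1}\le\varepsilon/3+C\delta$, and

$$Z_{n+1}-Z_n\le-(\varepsilon/3-C\delta)\tau_n+2\xi_n\qquad(j<n<T).$$

Summing and using (22), we obtain

$$Z_T\le\varepsilon/3+C\delta\ell^4-(\varepsilon/3-C\delta)\sum_{j<n<T}\tau_n<\varepsilon,$$

because $\delta\ell^4=o(\varepsilon)$. This contradiction shows $T>N^A$. The case $h=h^{(1)}$ is (18).

*Error of LCI-ELM.* For $N\ell^2\le n\le N^A$, (18) gives $B_n^2=q(\boldsymbol y)/N+O(\varepsilon)\le C$. The other two choices of $h$ give

$$\|R_n\|^2=VB_n^2+O(\varepsilon),\qquad\langle R_n,\mathcal I\boldsymbol y-f\rangle=O(\sqrt\varepsilon).$$

By (4), $f_n-f=(\mathcal I\boldsymbol y-f)+R_n-\mathcal I\boldsymbol e_n$, and the last term has negligible norm. Expanding the square proves (19).

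*Error of I-ELM.* Here $w_0=1$, so (15) is automatic. Lemma 5 and the bound on $Z_n$ therefore hold with $\boldsymbol Q=\boldsymbol I_N$ and $n_0=1$, tracking only $h^{(2)}$ and $h^{(3)}$. The weight norm now follows from the identity

$$\sum_{j\le n}\beta_j^2|\boldsymbol g_j|^2=|\boldsymbol y|^2-|\boldsymbol e_n|^2.$$

By (11), $|\boldsymbol g_j|^2=(1+O(\delta))\operatorname{tr}\boldsymbol K$ for all $j\le N^A$. Thus $B_n^2=|\boldsymbol y|^2/\operatorname{tr}\boldsymbol K+O(\delta)$ in the stated range, and the same expansion proves (20). □

## 5 Performance Comparison

For Gaussian nodes, the weights of all three algorithms are independent of the remainders. Hence (4) gives

$$\mathbb E\|f_n-f\|^2=\mathbb E\|\mathcal I\boldsymbol f_n-f\|^2+V\,\mathbb EB_n^2. \tag{23}$$

We assume $V>0$ below.

### 5.1 Comparison Between LCI-ELM and EM-ELM

Let the nodes be Gaussian. EM-ELM with $L\le N$ nodes produces the same network as a single block of length $L$. By Theorem 1, its last term in (23) is

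$$\frac{V\,\mathbb Eq(\boldsymbol f)}{N-L-1}$$

for $L\le N-2$, where $\boldsymbol f$ is its training output. The term is infinite for $L=N-1$ and $L=N$. This is the familiar peak at the interpolation threshold.

Now use schedule (2) with $2\le k\le N-4$. Here $t_1=k+1$ and $t_n\le k$ afterwards, so Theorem 1 gives

$$\frac{\mathbb Eq(\boldsymbol f_n)}{N-4}\le\mathbb EB_n^2\le\frac{\mathbb Eq(\boldsymbol f_n)}{N-k-3}\qquad\text{for every }n.$$

The denominator depends on the block length instead of the total number of nodes. Since $|\boldsymbol f_n|\le|\boldsymbol y|$, the expected testing error of LCI-ELM is bounded over the whole training process. By Theorem 2, the expected testing error of its limit lies between those of ordinary ELMs with $2N-3$ and $2N-k-2$ nodes.

### 5.2 Comparison Between LCI-ELM and I-ELM

By Theorem 3, the testing error of LCI-ELM with sigmoid nodes exceeds that of I-ELM by

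$$V\Big(\frac{\boldsymbol y^{\mathrm T}\boldsymbol K^{-1}\boldsymbol y}N-\frac{|\boldsymbol y|^2}{\operatorname{tr}\boldsymbol K}\Big)+O(N^{-1/6}).$$

The bracket is negative when $\boldsymbol y$ lies in the span of the eigenvectors of $\boldsymbol K$ with above-average eigenvalues. Adding independent centered noise of variance $\sigma^2$ to the labels changes its mean by

$$\sigma^2\Big(\frac{\operatorname{tr}\boldsymbol K^{-1}}N-\frac N{\operatorname{tr}\boldsymbol K}\Big)\ge0.$$

Rescaling thus helps on smooth labels and adds to the cost of noise. The next result shows that, with Gaussian nodes, this cost can be unbounded.

**Corollary 1.** *Let the nodes be standard Brownian motions on $[0,1]$, and let $\mu$ be uniform. Fix $N-1\ge9$ distinct inputs in $(0,1)$, put $x_N=x_1+\zeta$, and fix labels with $y_N\ne y_1$. There are constants $c,C>0$ such that, for all small $\zeta>0$, LCI-ELM with any admissible schedule has*

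$$\mathbb E\|f_\infty-f\|^2\ge c/\zeta,$$

*whereas I-ELM has $\sup_n\mathbb E\|f_n-f\|^2\le C$.*

*Proof.* The kernel interpolant is piecewise linear, starts at the origin, and is constant after the last input. Thus $\|\mathcal I\boldsymbol v\|\le|\boldsymbol v|$. Between consecutive inputs, $r$ is a Brownian bridge, so $c\le V\le1$ for small $\zeta$.

Since $\mathbb E(g(x_N)-g(x_1))^2=\zeta$, the Cauchy–Schwarz inequality gives $q(\boldsymbol y)\ge(y_N-y_1)^2/\zeta$. The first claim follows from (9) and $\nu_+\le N$.

For I-ELM, put $s^2=\boldsymbol e_n^{\mathrm T}\boldsymbol K\boldsymbol e_n$. Two further applications of the Cauchy–Schwarz inequality give

$$\mathbb E_n\beta_{n+1}^2\le\sqrt3\,s^2(\mathbb E|\boldsymbol g|^{-8})^{1/2},\qquad |\boldsymbol e_n|^2-\mathbb E_n|\boldsymbol e_{n+1}|^2\ge\frac{(\mathbb E_n|\boldsymbol e_n\cdot\boldsymbol g|)^2}{\mathbb E|\boldsymbol g|^2}\ge\frac{2s^2}{\pi N}.$$

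The $N-1\ge9$ fixed coordinates of $\boldsymbol g$ form a non-degenerate Gaussian vector. Hence $\mathbb E|\boldsymbol g|^{-8}$ is bounded uniformly in $\zeta$. Summing over the steps yields $\mathbb EB_n^2\le C|\boldsymbol y|^2$. Since $|\boldsymbol f_n|\le2|\boldsymbol y|$, (23) proves the second claim. □

These comparisons with I-ELM concern training until the samples are fitted. They do not conflict with the experiments in [4], which stop at a prescribed network size.

## 6 Conclusions

This paper identified the interpolant selected by LCI-ELM. With Gaussian nodes and a balanced schedule, it is an exact posterior sample and has the law of an ordinary ELM with $2N-t-2$ nodes. For other admissible schedules, its weight norm lies between two explicit laws. With sigmoid nodes in high dimension, the same weight norm and testing error appear asymptotically.

The factor applied to the existing network therefore has a statistical role: it estimates the amplitude of the target from the labels. The estimate treats label noise as signal. This is why LCI-ELM can avoid the peak of EM-ELM and still end with a larger testing error than I-ELM.

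Theorem 3 does not give the full law of a sigmoid network, and it does not cover a fixed input dimension. Determining the limit for sigmoid or radial basis function nodes in fixed dimension remains open.

## References

[1] Huang G B, Zhu Q Y, Siew C K. Extreme learning machine: Theory and applications. *Neurocomputing*, 2006, 70: 489-501.

[2] Huang G B, Chen L, Siew C K. Universal approximation using incremental constructive feedforward networks with random hidden nodes. *IEEE Transactions on Neural Networks*, 2006, 17(4): 879-892.

[3] Feng G, Huang G B, Lin Q, Gay R. Error minimized extreme learning machine with growth of hidden nodes and incremental learning. *IEEE Transactions on Neural Networks*, 2009, 20(8): 1352-1357.

[4] Wu Y X, Liu D, Jiang H. Length-changeable incremental extreme learning machine. *Journal of Computer Science and Technology*, 2017, 32(3): 630-643.

[5] Temlyakov V N. Relaxation in greedy approximation. *Constructive Approximation*, 2008, 28(1): 1-25.

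[6] Griebel M, Oswald P. Stochastic subspace correction in Hilbert space. *Constructive Approximation*, 2018, 48(3): 501-521.

[7] Jacot A, Şimşek B, Spadaro F, Hongler C, Gabriel F. Implicit regularization of random feature models. In *Proc. ICML*, 2020. arXiv:2002.08404.

[8] Dern N, Cunningham J P, Pleiss G. Theoretical limitations of ensembles in the age of overparameterization. In *Proc. ICML*, 2025. arXiv:2410.16201.

[9] Louart C, Liao Z, Couillet R. A random matrix approach to neural networks. *The Annals of Applied Probability*, 2018, 28(2): 1190-1248.

[10] Mei S, Montanari A. The generalization error of random features regression: Precise asymptotics and the double descent curve. *Communications on Pure and Applied Mathematics*, 2022, 75(4): 667-766.

[11] Matthews A G de G, Hron J, Turner R E, Ghahramani Z. Sample-then-optimize posterior sampling for Bayesian linear models. In *NIPS Workshop on Advances in Approximate Bayesian Inference*, 2017.

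[12] Antorán J, Padhy S, Barbano R, Nalisnick E, Janz D, Hernández-Lobato J M. Sampling-based inference for large linear models, with application to linearised Laplace. arXiv:2210.04994, 2022.

[13] Strohmer T, Vershynin R. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 2009, 15(2): 262-278.

[14] Muirhead R J. Aspects of Multivariate Statistical Theory. Wiley, 1982.

[15] Shah A, Wilson A G, Ghahramani Z. Student-$t$ processes as alternatives to Gaussian processes. In *Proc. AISTATS*, 2014. arXiv:1402.4306.

[16] Boucheron S, Lugosi G, Massart P. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, 2013.

[17] de la Peña V H, Klass M J, Lai T L. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *The Annals of Probability*, 2004, 32(3): 1902-1933.
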